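# The Price of Alignment: A Tight Sample-Complexity Bound for Learned Hypergraph Templates

Claude

*Autonomous unpublished manuscript*

## Abstract

A hypergraph can be compared with a learned template by maximizing their overlap over all vertex relabelings. Jiang et al. use such *alignment scores* to pass the Width Wall of message-passing networks. They state a generalization bound for these scores that depends on neither the number $n$ of vertices nor the temperature $\tau$ of the relaxation. We show that no such bound holds, and we determine the correct order. For every arity $k\ge2$, learning one unit-norm template at a small constant margin takes $\Theta(n\min\{\log n,1/\tau\})$ examples whenever $\tau\le\sqrt n$. At low temperature, the fat-shattering dimension at margin $\gamma$ is $\Theta(n\log n/\gamma^2)$, down to margins of order $n^{-(k-2)/2}$. These lower bounds hold on sparse unweighted inputs, for exact alignment and for its Birkhoff relaxation. Restricting templates to logarithmic hypertree width saves at most a polylogarithmic factor at constant margin. The construction stores $\Omega(\log n)$ bits per vertex in a template, and uses probabilistically checkable proofs to let one alignment read any chosen bit.

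## 1 Introduction

Relational data seldom come with a meaningful vertex order. One way to remove the order is to search for the relabeling under which the input best matches a template. Jiang et al. [1] build the architecture InvNet on this idea, in order to reach invariants that patterns of bounded hypertree width cannot express.

However, the template has to be learned. Proposition C.3 of [1], given there with a proof sketch, bounds the generalization error through norms and the size of the readout alone, as for a linear model. General results on max pooling are far more pessimistic. They charge for the logarithm of the number of pooled views [3, 4], which here is $\log n!\approx n\log n$. The lower bound of [5] shows that a logarithm can be necessary, but its pools are no larger than the input dimension. In our setting that dimension is at most $n^k$, so an exponential gap remains. This leads to the question: *how many examples does it take to learn one alignment template?*

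In this paper, we show that the full cost $n\log n$ is incurred. This already happens for bounded-degree graph templates, which can be written down with $O(n\log n)$ bits. A constant fraction of that information can be read, one bit at a time, from constant-accuracy alignment scores. Entropy regularization lowers the cost to order $n/\tau$, and no further.

The difficulty is that the score is a low-degree polynomial in the alignment, while a single stored bit must change it by a constant fraction of its range. We therefore make the optimal alignment carry a proof of the value of that bit. The template is a wiring diagram and the input is a supply of small components. A good alignment places the components so that they decode the bit in an error-tolerant way.

## 2 Pattern Alignment and the Learning Framework

**Notation and Background.** Fix $k\ge2$ and assume that $n$ is large. The constants $c,C>0$ and those in asymptotic notation depend only on $k$. Let $\mathbf S^{k,n}$ be the space of symmetric order-$k$ tensors on $[n]$, with the Frobenius norm. We identify a weighted $k$-uniform hypergraph with its adjacency tensor. Let $\mathcal B_n$ be the set of doubly stochastic matrices. For $D\in\mathcal B_n$, put
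$$(D^{\otimes k}A)_{i_1\dots i_k}=\sum_{a_1,\dots,a_k}D_{i_1a_1}\cdots D_{i_ka_k}A_{a_1\dots a_k},\qquad H(D)=-\frac1n\sum_{i,a}D_{ia}\log D_{ia}.$$
Then $0\le H(D)\le\log n$, in agreement with [1, Lemma C.2].

### 2.1 Alignment Scores

**Definition 2.1 (Alignment scores [1]).** For a template $P$, an input $A$ and a temperature $\tau\ge0$, let
$$\Theta_P(A)=\max_{\Pi\in\mathrm{Sym}(n)}\langle P,\Pi^{\otimes k}A\rangle,\qquad s_P^\tau(A)=\max_{D\in\mathcal B_n}\big[\langle P,D^{\otimes k}A\rangle+\tau H(D)\big].$$

We study the classes $\mathcal S^{\rm ex}=\{\Theta_P:\|P\|\le1\}$ and $\mathcal S^\tau=\{s_P^\tau:\|P\|\le1\}$ on inputs with $\|A\|\le1$. Other norm bounds $B_P,B_A$ reduce to this case on dividing the score and the temperature by $B_PB_A$. Throughout, $0\le\tau\le\sqrt n$ and
$$\kappa=n\min\{\log n,\,1/\tau\}.$$
For $\tau=0$ and for $\mathcal S^{\rm ex}$, read $\kappa=n\log n$.

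### 2.2 Shattering and Rademacher Complexity

**Definition 2.2 (Fat shattering).** A class $\mathcal S$ *$\gamma$-shatters* $A_1,\dots,A_N$ if there are thresholds $\theta_i$ with the following property. For every $x\in\{0,1\}^N$, some $f\in\mathcal S$ has $f(A_i)\ge\theta_i+\gamma$ when $x_i=1$, and $f(A_i)\le\theta_i-\gamma$ when $x_i=0$. The largest such $N$ is $\operatorname{fat}_\gamma(\mathcal S)$.

The worst-case Rademacher complexity on $M$ examples is
$$\mathfrak R_M(\mathcal S)=\sup_{A_1,\dots,A_M}\mathbb E\sup_{f\in\mathcal S}\frac1M\sum_i\varepsilon_if(A_i),$$
where the $\varepsilon_i$ are independent uniform signs.

## 3 Single Templates Shatter $n\log n$ Hypergraphs

### 3.1 Size, Temperature, and Margin

**Theorem 3.1 (Capacity of one template).** There is $\gamma_0=\gamma_0(k)>0$ with the following properties.

**(a)** If $0<\gamma\le\gamma_0$, then $c\kappa\le\operatorname{fat}_\gamma(\mathcal S^\tau)\le C\kappa/\gamma^2$.

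**(b)** If $\gamma_0n^{-(k-2)/2}\le\gamma\le\gamma_0$ and $\tau\le\gamma/\log n$, then $\operatorname{fat}_\gamma(\mathcal S^\tau)=\Theta(n\log n/\gamma^2)$.

Both statements also hold for $\mathcal S^{\rm ex}$. The lower bounds use one common threshold and nonnegative templates. Up to a common scale factor, their inputs are unweighted hypergraphs with $O(n)$ hyperedges.

Theorem 3.1 shows that the norm constraint does help: the capacity is far below the $\Theta(n^k)$ parameters of a template. It does not remove the entropy of the relabeling. All proofs are in Appendix A.

### 3.2 Boards and Stocks

The lower bound passes through a combinatorial puzzle.

**Definition 3.2 (Boards and stocks).** A *tile* is a word in $\{0,1\}^w$, and a *stock* is a nonempty multiset of tiles. A *board* consists of cells, each with $w$ terminals, and of *demands* of two kinds. A *pin* prescribes the bit at one terminal. A *wire* requires two terminals to carry equal bits. Each terminal occurs in at most one demand.

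A *filling* assigns a tile of the stock to every cell. The board *fits* the stock if some filling respects the multiplicities and meets all demands. It is *$V$-far* from the stock if every filling violates at least $V$ demands, even when tiles may be reused freely.

**Proposition 3.3 (Reading bits from a board).** There is $c_0>0$ such that the following holds for all large $\nu$, with some $w=\Theta(\log\nu)$ and $N\ge c_0\nu\log\nu$. There are stocks $\mathsf T_{j,i}$ and boards $\mathsf B_{j,x}$, for $j\in[\nu^k]$, $i\in[N]$ and $x\in\{0,1\}^N$, such that:

1. Each stock has at most $\nu/w$ tiles and each board has at most $\nu/w$ cells. All boards have the same numbers of cells, of pins and of wires.
2. If $x_i=1$, then $\mathsf B_{j,x}$ fits $\mathsf T_{j,i}$.
3. If $x_i=0$ or $j'\ne j$, then $\mathsf B_{j',x}$ is $c_0\nu$-far from $\mathsf T_{j,i}$.

The proof has three stages. First, the message is stored in the endpoints of the wires, at $\Theta(\log\nu)$ bits per wire. Second, a constant number of rounds of table lookups shorten its encoding by a polylogarithmic factor. The lookups share one supply of tiles, so the total size stays linear. Finally, a probabilistically checkable proof of proximity reads the desired bit. The shortening pays for the polylogarithmic overhead of that proof.

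### 3.3 Templates of Small Width

It is suggested in [1, Appendix K.3] that templates of low co-degree and moderate generalized hypertree width may have favorable sample complexity. Logarithmic width alone does not give this.

**Theorem 3.4 (Logarithmic width).** Restrict $\mathcal S^\tau$ or $\mathcal S^{\rm ex}$ to scaled unweighted templates of generalized hypertree width at most $C\log n$. The resulting class still $\gamma_0$-shatters at least $\kappa/(\log n)^C$ inputs.

## 4 Consequences for InvNet

**Corollary 4.1 (Learning one template).** Let $\mathcal S$ be $\mathcal S^\tau$ or $\mathcal S^{\rm ex}$.

**(a) Classification.** Suppose that binary labels are given, with margin $\gamma_0$, by thresholding a member of $\mathcal S$. Then $\Theta(\kappa)$ examples are necessary and sufficient to guarantee expected error below $1/4$. The lower bound applies to every learning algorithm.

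**(b) Rademacher complexity.** For all $M\ge1$,
$$c\min\{1,\sqrt{\kappa/M}\}\le\mathfrak R_M(\mathcal S)\le C\sqrt{\kappa/M}\,\log(2+M/\kappa).$$

**(c) Uniform convergence.** There are a distribution and a $1$-Lipschitz loss with values in $[0,1]$ such that, for every sample of size $M\le c\kappa$, some member of $\mathcal S$ has empirical risk $0$ and population risk at least $\gamma_0$.

For one template and the identity readout, [1, Proposition C.3] asserts a generalization gap of $O(M^{-1/2})$ at fixed confidence. Part (c) contradicts this. The sketch in [1] bounds the complexity of the readout with the templates held fixed, so it omits the cost of choosing them.

## 5 Conclusion

We determined the order of the number of examples needed to learn an alignment template at constant margin. It is $n\log n$ up to temperature $1/\log n$, and $n/\tau$ from there to $\sqrt n$. For the mechanism used by InvNet, this answers the question in [1] about the statistical cost of crossing the Width Wall. The capacity of templates of constant width is not determined here.

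## Limitations

The results are worst-case, and the constant $\gamma_0$ is small. They concern the maxima in Definition 2.1, rather than the output of finitely many Sinkhorn iterations. The dependence on $\gamma$ is tight only in the range of Theorem 3.1(b), and Corollary 4.1(b) leaves a factor $\log(2+M/\kappa)$.

## A Proofs

The upper bounds are proved in §A.2. The puzzle is built in §A.3, and is turned into graphs in §A.4 and into hypergraphs in §A.5. The main statements follow in §A.6–A.8.

### A.1 Background on Codes, Proofs, and Rigid Graphs

We use four published results.

**(T1) Codes [8].** There are $r\in\mathbb N$ and $\delta>0$ such that, for every $m$, there is a linear code $E_m:\mathbb F_2^m\to\mathbb F_2^{rm}$ of relative distance at least $\delta$, computed by a circuit of size $O(m)$. We may assume that each codeword begins with its message and that no coordinate is identically zero. (Prefix the message, delete zero coordinates, and pad with repeated coordinates.)

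**(T2) Proofs of proximity ([9, Section 9], building on [10]).** There are integers $q,d_0$ and $\rho>0$ with the following property. For every Boolean circuit of size $S$, there is a list of $O(S\log^{d_0}S)$ constraints, each on at most $q$ of its input bits and of some auxiliary bits. Every accepted input extends to an assignment satisfying all constraints. If an input has relative distance at least $\beta$ from all accepted inputs, then every extension violates at least a $\rho\beta$ fraction of the constraints.

**(T3) Robustly self-ordered expanders [11].** There are $\Delta\ge3$ and $\alpha>0$ such that, for all large $v$, some simple $\Delta$-regular graph on $v$ vertices has two properties:

- (i) at least $\alpha|U|$ edges leave every set $U$ of at most $v/2$ vertices;
- (ii) every permutation that moves $t$ vertices sends at least $\alpha t$ edges to non-edges.

A random regular graph of large even degree will do. Property (i) is classical, and (ii) is proved in [11].

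**(T4) Dual Sudakov inequality [12, Section 3.3].** Let $\|\cdot\|_*$ be a seminorm on a Euclidean space, and let $G$ be a standard Gaussian vector. The Euclidean unit ball has an $\epsilon$-cover in $\|\cdot\|_*$ of size at most $\exp\big(C(\mathbb E\|G\|_*)^2/\epsilon^2\big)$.

### A.2 The Upper Bounds

**Lemma A.1 (Covering numbers).** On any inputs $A_1,\dots,A_M$, each of $\mathcal S^\tau$ and $\mathcal S^{\rm ex}$ has an $\epsilon$-cover in the empirical $L_2$ norm of size at most $\exp(C\kappa/\epsilon^2)$.

*Proof.* Let $\mathcal D$ be the set of $D\in\mathcal B_n$ with
$$\sum_{i,a}D_{ia}\log(nD_{ia})=n\big(\log n-H(D)\big)\le2\kappa.$$
A doubly stochastic matrix has operator norm $1$, so $|\langle P,D^{\otimes k}A\rangle|\le1$. Comparing with the uniform matrix, every maximizer satisfies $\tau(\log n-H(D))\le2$. Since also $H(D)\ge0$, every maximizer lies in $\mathcal D$. Hence the scores of $P$ and $P'$ at $A$ differ by at most
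$$\|P-P'\|_A:=\max_{D\in\mathcal D}|\langle P-P',D^{\otimes k}A\rangle|.$$

Let $G$ be a standard Gaussian tensor in $(\mathbb R^n)^{\otimes k}$. View $G$ and $A$ as $n\times n^{k-1}$ matrices with rows $G_i$ and $A_a$. Telescoping and the symmetry of $A$ give
$$\|D^{\otimes k}A-D'^{\otimes k}A\|\le k\|(D-D')A\|.$$
By the Sudakov–Fernique inequality,
$$\mathbb E\max_{D\in\mathcal D}\langle G,D^{\otimes k}A\rangle\le k\,\mathbb E\max_{D\in\mathcal D}\sum_{i,a}D_{ia}\langle G_i,A_a\rangle=:kW.$$
Apply the inequality $py\le p\log(np)-p+e^y/n$ with $p=D_{ia}$ and $y=\lambda\langle G_i,A_a\rangle-\lambda^2\|A_a\|^2/2$, and sum over $i,a$. Since $\mathbb Ee^y=1$ and the columns of $D$ sum to $1$, we get $\lambda W\le2\kappa+\lambda^2/2$. Taking $\lambda=2\sqrt\kappa$ gives $W\le2\sqrt\kappa$.

By the symmetry of $G$, it follows that $\mathbb E\|G\|_A\le1+4k\sqrt\kappa$. The function $\|\cdot\|_A$ is $1$-Lipschitz, so $\|G\|_A$ has variance at most $1$, and $\mathbb E\|G\|_A^2\le C\kappa$. Now apply (T4) to $\|P\|_*=(\frac1M\sum_i\|P\|_{A_i}^2)^{1/2}$. ∎

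There are at least $e^{N/8}$ words in $\{0,1\}^N$ at pairwise distance at least $N/4$. On a $\gamma$-shattered set of size $N$, they give functions at pairwise $L_2$ distance at least $\gamma$. Lemma A.1 therefore implies
$$\operatorname{fat}_\gamma\le C\kappa/\gamma^2.\tag{1}$$

All scores lie within $1$ of $\tau\log n$. So Dudley's entropy integral gives $\mathfrak R_M\le4\epsilon+C\sqrt{\kappa/M}\log(1/\epsilon)$ for $0<\epsilon\le1$. Taking $\epsilon=\min\{1,\sqrt{\kappa/M}\}$ proves the upper bound in Corollary 4.1(b).

### A.3 Proof of Proposition 3.3

For a large integer $K$, set
$$L=rK,\quad m=\lfloor\tfrac12\log_2L\rfloor,\quad \ell=rm,\quad d=d_0+2,\quad h=L\ell^{d-1},\quad \mu=\lceil2h/2^m\rceil.$$
Write $E=E_K$, and let $\Gamma$ be the $\ell\times m$ matrix of $E_m$. We build boards with $O(h)$ cells and stocks with $O(h)$ tiles, where $w=\Theta(\ell)$, for all labels $j\in[L^{2k}]$.

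**Step 1: encoding.** A message $x$ consists of rows $x^a\in\mathbb F_2^K$, indexed by $a=(a_0,\dots,a_d)\in[m]^{d+1}$. Its coordinates are the pairs $(a,b)$ with $b\in[K]$. Fix masks $\xi^a\in\mathbb F_2^L$, to be chosen below, and put $Y_t(a)=E(x^a)_t+\xi^a_t$ for $t\in[L]$.

For $0\le p\le d$ and $u\in[\ell]^d$, define
$$W_p^a(t,u)=\sum_{a'_{p+1},\dots,a'_d\in[m]}Y_t(a_0,\dots,a_p,a'_{p+1},\dots,a'_d)\prod_{l=p+1}^d\Gamma_{u_la'_l}.$$
Let $\sigma_p^a(t,u)\in\mathbb F_2^m$ be the vector of values of $W_p^a(t,u)$ as $a_p$ runs through $[m]$. Then
$$W_p^a=(\sigma_p^a)_{a_p},\qquad W_{p-1}^a(t,u)=\big(\Gamma\sigma_p^a(t,u)\big)_{u_p}\ \ (p\ge1),\qquad W_d^a(t,u)=Y_t(a).\tag{2}$$
For $p\ge1$, the vector $\sigma_p^a(t,u)$ does not depend on $u_p$. The vector $\sigma_0(t,u)=\sigma_0^a(t,u)$ does not depend on $a$.

Call $x$ *balanced* if, for all $a,p,u$, no vector occurs more than $2L/2^m$ times among $\sigma_p^a(1,u),\dots,\sigma_p^a(L,u)$. Fix $x$ and choose the masks uniformly at random. These $L$ vectors are then independent and uniform, because $\Gamma$ has no zero row. By the Chernoff bound, $x$ fails to be balanced with probability at most
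$$m^{d+1}(d+1)\ell^d2^m\,e^{-\sqrt L/3}=o(1).$$
Fix masks for which more than half of all messages are balanced.

**Step 2: the cells.** We define a board for each label $j$ and balanced message $x$, and a stock for each label $j$ and coordinate $(a,b)$.

Every tile consists of a *name* and a *body*. Every name includes the label $j$, which we omit from the notation. There are $L^{O(1)}$ names, so by (T1) they can be written as words of length $O(\ell)$ at pairwise distance at least $\ell$. Every cell also has a name, and its name terminals are pinned to that word. Bodies are padded with zeros to a common length $O(\ell)$.

*Source cells.* For each $\sigma\in\mathbb F_2^m$, the board has $\mu$ cells named $(\mathrm{source},\sigma)$, each with $\ell$ output terminals. The stock has $\mu$ tiles with this name. All their outputs equal $\sigma_{a_0}$.

*Table cells.* For each level $p\in[d]$, each $t\in[L]$, and each line of $[\ell]^d$ parallel to the $p$-th axis, the board has a cell named $(\mathrm{table},p)$. This cell has terminals $\mathrm{in}_p(t,u)$ and $\mathrm{out}_p(t,u)$ for the $\ell$ points $u$ of the line. For each $\sigma\in\mathbb F_2^m$, the stock has $\mu$ tiles with this name whose inputs spell $\Gamma\sigma$ and whose outputs all equal $\sigma_{a_p}$.

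For $p\ge2$, wire $\mathrm{in}_p(t,u)$ to $\mathrm{out}_{p-1}(t,u)$. Wire $\mathrm{in}_1(t,u)$ to an unused output of a cell named $(\mathrm{source},\sigma_0(t,u))$. Since $x$ is balanced, each name is needed at most $2L\ell^d/2^m\le\mu\ell$ times, so there are enough outputs. These last wires are the only part of the board that depends on $x$.

*Check cells.* Consider the circuit that accepts $(z,z')\in\mathbb F_2^{2L}$ exactly when $z=E(y)$ and $z'=E(y')$ for some $y,y'$ that have a $1$ in a common position. It has size $O(L)$, so its list of constraints from (T2) has length at most $h$. Form the following checks:

- the constraints, with the whole list repeated until its length is between $h$ and $2h$;
- for each $t$, exactly $\ell^{d-1}$ copies of the check $z'_t=E(e_b)_t$, where $e_b$ is the $b$-th unit vector;
- for each $t$, exactly $\ell^{d-1}$ *reading checks* on $z_t$, which allow both values.

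Each check is a cell with a name of its own, independent of $(a,b)$. The stock has one tile with that name for each allowed assignment to the bits of the check. There is at least one such assignment, since the circuit accepts some input. The body repeats each assigned bit $\Delta\ell$ times.

For each variable, place a graph of maximum degree at most $\Delta$ and edge expansion $\Omega(1)$ on its occurrences. Use (T3)(i), or a path if there are few occurrences. For each edge of this graph, join the two occurrences by $\ell$ wires.

A reading tile also carries $\ell$ copies of $z_t+\xi_t^a$. Match the reading checks of index $t$ with the $\ell^{d-1}$ level-$d$ table cells of index $t$. Wire these $\ell$ terminals to the outputs of the matched cell.

**Step 3: completeness.** Suppose that the labels agree and $x^a_b=1$. Fill each source cell with a tile of its name. Fill the level-$p$ table cell through $(t,u)$ with a tile for $\sigma_p^a(t,u)$. By balance, each table tile is needed at most $2L\ell^{d-1}/2^m\le\mu$ times. Fill the check cells according to a satisfying extension of $(E(x^a),E(e_b))$. By (2), all demands are met.

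**Step 4: soundness.** Let a filling violate $V$ demands. At most $V/\ell$ cells receive a tile with the wrong name. If the labels differ, all cells do, so $V\ge h\ell$.

Now let the labels agree and let $x^a_b=0$. Replace each wrongly named tile by a correctly named one. Since $w=O(\ell)$, the new filling violates $O(V)$ demands.

Call an input at level $p$ *wrong* if it differs from $W^a_{p-1}$, and call an output at level $p$ *wrong* if it differs from $W_p^a$. A wrong input at level $1$ violates its wire, so there are $O(V)$ of them. A table cell with a wrong output holds a tile for some $\sigma\ne\sigma_p^a$, and so it has at least $\delta\ell$ wrong inputs. Thus each level has at most $1/\delta$ times as many wrong outputs as wrong inputs. The wires to the next level add $O(V)$ errors.

Since $d$ is constant, level $d$ has $O(V)$ wrong outputs. Hence all but $O(V/\ell)$ reading tiles have $z_t=E(x^a)_t$.

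Give each variable the majority value of its occurrences. Each edge between disagreeing occurrences violates $\ell$ wires. By expansion, only $O(V/\ell)$ occurrences disagree with the majority. Put $\zeta=V/(h\ell)$. The majority assignment violates an $O(\zeta)$ fraction of the constraints. Each $z_t$ and each $z'_t$ has $\ell^{d-1}$ checks of its own, so its input $(z,z')$ is within relative distance $O(\zeta)$ of $(E(x^a),E(e_b))$.

That pair of codewords is rejected by the circuit. It therefore has relative distance at least $\delta/2$ from every accepted input. By (T2), $O(\zeta)\ge\rho(\delta/2-O(\zeta))$, and so $V=\Omega(h\ell)$.

**Step 5: counting.** By the Sauer–Shelah lemma, the balanced messages realize every pattern on some set of
$$N=\lfloor Km^{d+1}/2\rfloor=\Theta(h\ell^2)$$
coordinates. Keep the stocks of these coordinates, and keep one balanced message for each pattern.

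Given $\nu$, take $K$ maximal with $Ch\ell\le\nu$, where $C$ is large enough for property 1. Then $h\ell=\Theta(\nu)$, $\ell=\Theta(\log\nu)$ and $\nu^k\le L^{2k}$. ∎

### A.4 From Boards to Graphs

Let $P$ be a nonnegatively weighted hypergraph and $A$ an unweighted one. Let $D$ be *doubly substochastic*, meaning nonnegative with all row and column sums at most $1$. Send each vertex $u$ of $P$ independently to $\phi(u)=a$ with probability $D_{ua}$, leaving $\phi(u)$ undefined with the remaining probability. An edge is *preserved* if $\phi$ maps it onto an edge of $A$. Then
$$\langle P,D^{\otimes k}A\rangle=k!\,\operatorname{val}(P,A,D),\qquad\operatorname{val}(P,A,D):=\sum_eP_e\Pr[e\text{ is preserved}].$$

In this subsection the arity is $2$. Let $R$ be a graph from (T3) on the vertex set $[w]\times\{0,1\}$.

The graph $A_{\mathsf T}$ of a stock has one copy of $R$ for each tile $y$, counted with multiplicity. In this copy, a leaf is attached to $(p,y_p)$ for every $p\in[w]$.

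The graph $P_{\mathsf B}$ of a board has one copy of $R$ for each cell, with edges of weight $1$. We call the vertices and edges of these copies *frame* vertices and edges. Each terminal $T$ corresponds to two frame vertices, $(T,0)$ and $(T,1)$. We add *clause vertices*, whose edges have weight $\eta$:

- a pin of $T$ to $\beta$ gets one clause vertex, adjacent to $(T,\beta)$;
- a wire between $T$ and $T'$ gets, for each $\beta\in\{0,1\}$, one clause vertex adjacent to $(T,\beta)$ and $(T',1-\beta)$.

Under property 1 of Proposition 3.3, both graphs have at most $3\nu$ vertices and maximum degree at most $\Delta+1$. Pad them to $3\nu$ vertices with isolated vertices. Let $F$ be the number of frame edges and $Z\le\nu$ the number of clause vertices. Put $\theta_0=F+\eta Z$, which is the same for all our boards.

**Lemma A.2 (Alignment simulates filling).** For a sufficiently small constant $\eta\in(0,1)$:

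**(a)** If $\mathsf B$ fits $\mathsf T$, then $\operatorname{val}(P_{\mathsf B},A_{\mathsf T},\Pi)\ge\theta_0$ for some permutation $\Pi$.

**(b)** If $\mathsf B$ is $c_0\nu$-far from $\mathsf T$, then $\operatorname{val}(P_{\mathsf B},A_{\mathsf T},D)\le\theta_0-\eta c_0\nu/2$ for every doubly substochastic $D$.

*Proof.* (a) Map the copy of $R$ in each cell identically onto the copy in its tile. Every clause vertex then has a neighbor whose image carries a leaf, and we send it to that leaf. These leaves are distinct, because each frame vertex meets at most one clause vertex. Extend this injection to a permutation.

(b) The implied constants below do not depend on $\eta$. Note that $Z\ge c_0\nu$. If the expected number of unpreserved frame edges is at least $2\eta\nu$, then $\operatorname{val}\le F\le\theta_0-\eta c_0\nu$. Assume the contrary, and put $\epsilon=\eta^{1/4}$.

Call a frame edge *good* if it is preserved with probability at least $1-\epsilon^2$. Call a frame vertex *good* if all its frame edges are good. By Markov's inequality, only $O(\epsilon^2\nu)$ frame vertices are bad.

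*Step 1: good vertices have a dominant image.* Let $S_u=\{a:D_{ua}>\epsilon\}$, and let $uv$ be a good edge. Every vertex of $S_u$ is adjacent to every vertex of $S_v$. Conditioning on a suitable value of $\phi(v)$ shows that, with probability at least $1-\epsilon^2$, the image $\phi(u)$ lies in a fixed set of at most $\Delta+1$ vertices. Hence $\Pr[\phi(u)\in S_u]\ge1-O(\epsilon)$, and likewise for $v$.

Let $u$ be good. Its $\Delta$ frame neighbors $v$ place total mass at least $\Delta-O(\epsilon)$ on $\bigcup_vS_v$. Column sums are at most $1$, so this union has at least $\Delta$ vertices. Two distinct members of $S_u$ would therefore have $\Delta$ common neighbors. They would be vertices of one copy of $R$ with equal neighborhoods in $R$, and swapping them would contradict (T3)(ii).

So $S_u=\{\psi(u)\}$, where $\psi(u)$ lies in a copy of $R$ and $D_{u\psi(u)}\ge1-O(\epsilon)$. The map $\psi$ is injective, and it preserves the frame edges between good vertices.

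*Step 2: extracting a filling.* Consider a cell with $b$ bad vertices. Group its good vertices by the copy of $R$ that contains their image. Every frame edge leaving a group ends at a bad vertex. By (T3)(i), the groups of size at most $w$ have $O(b)$ vertices in total.

If there is no larger group, then $w=O(b)$, and we give the cell an arbitrary tile. Otherwise the larger group is unique, and we give the cell the tile of that group. Extend $\psi$ from this group to a permutation of $V(R)$. The permutation sends $O(b)$ edges to non-edges, so by (T3)(ii) it moves $O(b)$ vertices.

Call a frame vertex *faithful* if it is good and $\psi$ sends it to the same vertex of $R$ in the tile of its cell. We have shown that all but $O(\epsilon^2\nu)$ frame vertices are faithful.

*Step 3: the clause vertices.* Let $z$ be a clause vertex such that all frame vertices within distance $2$ of $z$ are faithful. This excludes $O(\epsilon^2\nu)$ clause vertices, each with at most two edges. For a neighbor $u$ of $z$,
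$$\Pr[uz\text{ is preserved}]\le O(\epsilon)+\sum_{a\sim\psi(u)}D_{za}.$$
Every neighbor $a$ of $\psi(u)$ other than a leaf equals $\psi(v)$ for a frame neighbor $v$ of $u$. For such $a$, the column sum forces $D_{za}=O(\epsilon)$. Leaves attached to different vertices $\psi(u)$ are distinct.

Hence the expected number of preserved edges at $z$ is at most $1+O(\epsilon)$. It is $O(\epsilon)$ if none of the vertices $\psi(u)$ carries a leaf. Every violated demand has a clause vertex that is either excluded or of this last kind. Therefore
$$\operatorname{val}\le F+\eta\big(Z-c_0\nu+O(\epsilon\nu)\big),$$
which proves (b) for small $\eta$. ∎

### A.5 From Graphs to Hypergraphs

**Lemma A.3 (Shattering with a gap).** There is $c_1>0$ such that the following holds for all large $n_0$ and all integers $1\le g\le c_1n_0$. For some $N'\ge c_1g^{k-2}n_0\log n_0$, the unit ball of $\mathbf S^{k,n_0}$ contains inputs $A_1,\dots,A_{N'}$ and templates $P_x$, $x\in\{0,1\}^{N'}$, such that for some $\theta$:

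- if $x_i=1$, then $\Theta_{P_x}(A_i)\ge\theta$;
- if $x_i=0$, then $\langle P_x,D^{\otimes k}A_i\rangle\le\theta-c_1g^{-(k-2)/2}$ for every doubly substochastic $D$.

*Proof.* Apply Proposition 3.3 with $\nu=\lfloor n_0/4\rfloor$, and place all the graphs on one set $U$ of $3\nu$ vertices. Outside $U$, take $k-2$ disjoint sets of $g$ *apex* vertices. Identify the labels with the $g^{k-2}$ sets $j$ that contain one apex from each of these sets. For $k=2$, the only label is the empty set.

The input indexed by $(j,i)$ has the hyperedges $j\cup e$, where $e$ is an edge of $A_{\mathsf T_{j,i}}$. Given $x=(x^j)_j$ with $x^j\in\{0,1\}^N$, the template gives $j\cup e$ the weight of $e$ in $P_{\mathsf B_{j,x^j}}$, for every $j$ and every pair $e\subseteq U$.

If $x^j_i=1$, fix all vertices outside $U$ and use Lemma A.2(a) on $U$. The value is at least $\theta_0$.

If $x^j_i=0$, every board $\mathsf B_{j',x^{j'}}$ is $c_0\nu$-far from $\mathsf T_{j,i}$. A template hyperedge $j'\cup e$ can be preserved in two ways.

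First, $\phi(j')=j$ and $e$ is preserved. The sum $\sum_{j'}\Pr[\phi(j')=j]$ is at most the product of the column sums of $D$ over $j$, so it is at most $1$. By independence and Lemma A.2(b), these events contribute at most $\theta_0-\eta c_0\nu/2$.

Second, some apex $y$ is sent to a vertex $a\in U$. The vertex $a$ lies in at most $\Delta+1$ input hyperedges. Summing over the preimages of the other vertices of such a hyperedge again gives at most a product of column sums. Since all weights are at most $1$, these events contribute at most
$$(\Delta+1)\sum_{y,a}D_{ya}\le(\Delta+1)(k-2)g.$$
For small $c_1$, this is at most $\eta c_0\nu/4$.

The gap between the two cases is thus $\Omega(\nu)$. The inputs have norm at most $C\sqrt\nu$, and the templates have norm at most $C\sqrt{g^{k-2}\nu}$. Divide by these two bounds. ∎

### A.6 Proof of Theorem 3.1

The upper bounds are (1). Put $\gamma_0=c_1/4$, where we may assume $c_1\le1$.

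**Part (a).** Apply Lemma A.3 with $g=1$ and
$$n_0=\Big\lfloor\min\Big\{n,\frac{\gamma_0n}{\tau\log n}\Big\}\Big\rfloor\ge n^{1/3}.$$
Add $n-n_0$ isolated vertices to all inputs and templates. There are $\Omega(n_0\log n_0)=\Omega(\kappa)$ inputs.

If $x_i=0$, the restriction of any $D\in\mathcal B_n$ to the original vertices is doubly substochastic. So the score is at most $\theta-4\gamma_0+\tau\log n$.

If $x_i=1$, let $D$ be the optimal permutation on the original vertices and uniform on the added ones. Then $H(D)\ge\log n-2(n_0/n)\log n$. So the score is at least $\theta-2\gamma_0+\tau\log n$.

The inputs are therefore $\gamma_0$-shattered. For $\mathcal S^{\rm ex}$, use Lemma A.3 directly with $n_0=n$.

**Part (b).** For $k=2$, this is contained in (a). For $k\ge3$, take $n_0=n$ and
$$g=\big\lfloor\min\{(\gamma_0/\gamma)^{2/(k-2)},\,c_1n\}\big\rfloor.$$
Since $1\le(\gamma_0/\gamma)^{2/(k-2)}\le n$, we have $g^{k-2}=\Omega(\gamma^{-2})$. The gap in Lemma A.3 is at least $4\gamma$, and the entropy term lies in $[0,\gamma]$. Hence $\Omega(n\log n/\gamma^2)$ inputs are $\gamma$-shattered. ∎

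### A.7 Proof of Theorem 3.4

We store the message in the stock instead of the board. Take $x\in\mathbb F_2^K$, and keep only the check cells of §A.3 and the wires between them. Replace each reading check by the check $z_t=E(x)_t$. Give each check on $z'_t$ two names, one for each value of $z'_t$, and put the tile for each value in the stock. The board pins the name that corresponds to $E(e_b)_t$.

Now the stock $\mathsf T_x$ depends only on $x$, and the board $\mathsf B_b$ depends only on $b\in[K]$. By the arguments for check cells in Steps 3 and 4, the board fits the stock if $x_b=1$, and is $\Omega(h\ell)$-far from it otherwise.

Apply §A.4 and §A.5 with $g=1$, decreasing $c_0$ and $c_1$ if necessary. Since
$$\langle P,D^{\otimes k}A\rangle=\langle A,(D^\top)^{\otimes k}P\rangle,$$
we may use the hypergraph of the stock as the template and that of the board as the input. With $n_0$ as in §A.6(a), this shatters $K=\Theta(n_0/\log^dn_0)\ge\kappa/(\log n)^C$ inputs.

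Each component of $A_{\mathsf T_x}$ has $3w$ vertices. Take one bag for each component, add the $k-2$ apexes to every bag, and arrange the bags in a path. This is a tree decomposition of the support of the template. Every bag is covered by $O(w)=O(\log n)$ hyperedges. ∎

### A.8 Proof of Corollary 4.1

Let $A_1,\dots,A_N$ be the inputs from Theorem 3.1(a), with $N\ge c\kappa$ and common threshold $\theta$.

**(a)** Draw inputs uniformly from this set, and choose its labeling uniformly at random. After $M\le N/2$ examples, at least half of the inputs are unseen, and their labels are independent of the sample. So every algorithm has expected error at least $1/4$ for some labeling.

Conversely, choose any score and threshold that fit the sample with margin $\gamma_0$. The threshold may be taken within $2$ of $\tau\log n$. The standard Rademacher bound for the ramp loss gives expected error $O(\mathfrak R_M+M^{-1/2})$. By §A.2, this is below $1/4$ once $M\ge C\kappa$.

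**(b)** The upper bound is in §A.2. For the lower bound, spread $M$ sample points evenly over $N_1=\min\{M,N\}$ of the inputs. Given the signs, label each input by the sign of the sum over its copies. Khintchine's inequality gives $\mathfrak R_M\ge c\gamma_0\sqrt{N_1/M}$.

**(c)** Use the uniform distribution on the inputs, the constant label $y=\theta-\gamma_0$, and the loss $\min\{1,\max\{0,f-y\}\}$. Given at most $N/2$ examples, choose a template that scores at most $\theta-\gamma_0$ on them and at least $\theta+\gamma_0$ on all other inputs. Its empirical risk is $0$, and its population risk is at least $\gamma_0$. ∎

## B Related Work

**Alignment and max filtering.** The scores, the hypothesis class and the question of statistical cost come from [1]. The exact score is a max filter in the sense of Cahill et al. [2]. They bound the number of templates needed to separate orbits, which is a different quantity from the number of training examples.

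**Generalization under max pooling.** Covering bounds for linear classes [3] and their use in multiple-instance learning [4] give the upper bound for $\mathcal S^{\rm ex}$ up to logarithmic factors. Lemma A.1 is a Gaussian version of that argument, extended to the Birkhoff polytope and to positive temperature. Vardi, Shamir and Srebro [5] show that a logarithm of the number of patches is necessary for convolutional max pooling. For group convolutions, Behboodi and Cesa [6] give norm-based bounds, and Petersen and Sepliarskaia [7] bound the VC dimension in terms of the group order. We know of no earlier constant-margin lower bound polynomial in $n$ for vertex relabeling of graphs or hypergraphs.

**Probabilistically checkable proofs.** The proof system in (T2) is due to Dinur [9] and to Ben-Sasson and Sudan [10]. Joining the occurrences of a variable by an expander is due to Papadimitriou and Yannakakis [13]. Tensor codes were used to avoid the overhead of such proofs by Ron-Zewi and Rothblum [14], in an interactive setting. The shared supply of table tiles is in the spirit of the classical Four Russians method.

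**Robust rigidity.** Goldreich and Wigderson [11] use robustly self-ordered graphs to transfer lower bounds from strings to unlabeled graphs. O'Donnell et al. [15] use robust asymmetry to reduce constraint satisfaction to approximate isomorphism. The frames in §A.4 follow this idea. Step 1 of Lemma A.2 is a quantitative relative of the argument in [1] that forces integrality for Steiner systems.
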